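# Thresholding Bandits with Augmented UCB: A Short Proof, a Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the loss bound stated by Mukherjee et al. [2017] for the Augmented-UCB (AugUCB) algorithm in the fixed-budget thresholding bandit problem. The bound was claimed for every number of arms $K\ge4$. It cannot be proved in that generality: we show that it is false for every $K\ge150{,}000$. For $4\le K\le 50{,}000$ we prove it with its original constants, using only a deterministic count of pulls and one application of Bernstein's inequality. The same proof gives a corrected bound for all $K$, whose exponent has the right order in $K$. Finally, we give a different, parameter-free sampling rule that satisfies the originally claimed bound for all $K\ge4$. None of the proofs needs a concentration inequality for empirical variances.

## 1 Introduction

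In a stochastic multi-armed bandit, a learner repeatedly selects one arm from a set $\mathcal A$ of $K$ arms. Each pull of arm $i$ returns an independent sample from an unknown distribution with mean $r_i$. In the thresholding bandit problem (TBP), the learner is given a threshold $\tau$ and a budget of $T$ pulls, and must then report an estimate $\hat S_\tau$ of the set $S_\tau=\{i:r_i\ge\tau\}$. Its expected loss is
$$\mathbb E[\mathcal L(T)]=\mathbb P(\hat S_\tau\ne S_\tau).$$

Theorem 1 of Mukherjee et al. [2017] asserts that, for rewards in $[0,1]$ and all $K\ge4$, AugUCB with parameter $\rho=1/3$ satisfies
$$\mathbb E[\mathcal L(T)]\le 2KT\exp\left(-\frac{T}{4096\log(K\log K)\,H_{\sigma,2}}\right).\tag{1}$$
Here $H_{\sigma,2}$ is a variance-dependent complexity, defined in Section 3. We ask when (1) is true, and how simply it can be proved.

### 1.1 Related Work

Audibert et al. [2010] introduced the UCB-E algorithm for fixed-budget best-arm identification, and Gabillon et al. [2011] gave a variance-aware relative. Both need an exploration parameter tuned to the complexity of the instance. It is well known that too large a parameter pushes such algorithms towards uniform sampling, and our counterexample exploits this effect. The work on the TBP closest to ours falls into two groups.

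*1. Mean-based algorithms:* Locatelli et al. [2016] proposed APT, which pulls an arm minimizing $\sqrt{n_i}\,|\hat r_i-\tau|$, where $n_i$ and $\hat r_i$ are the arm's number of pulls and empirical mean. Their analysis finds an arm that received its share of the budget and compares all arms with it at its last pull. We borrow this comparison throughout. Ouhamma et al. [2021] obtained better constants for a family of index policies that includes APT's sampling rule. These guarantees do not adapt to the variances of individual arms.

*2. Variance-based algorithms:* Besides AugUCB, there is the parameter-free algorithm $\mathrm{EVT}_{pf}$ of Zhong et al. [2017], whose index uses empirical standard deviations. Its guarantee is governed by $\sum_i(\sigma_i^2\Delta_i^{-2}+\Delta_i^{-1})$, where $\sigma_i^2$ is the variance of arm $i$ and $\Delta_i=|r_i-\tau|$. We know of no argument for (1) other than the original one, and of no earlier counterexample.

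### 1.2 Our Contribution

**A short proof.** Theorem 1 bounds the loss of the unmodified AugUCB for every $K\ge4$, and implies (1) for $K\le50{,}000$. The original argument assigns an elimination round to each arm and controls the deviations of both empirical means and empirical variances. Ours observes that the first round alone gives every arm enough pulls, whatever the rewards are.

**A counterexample.** Theorem 2 shows that a restriction on $K$ is unavoidable. For large $K$, the factor $4096\log(K\log K)$ in (1) must be replaced by one that is linear in $K$. We do not determine whether (1) holds for $50{,}000<K<150{,}000$.

**A repair.** Theorem 3 shows that (1) holds for all $K\ge4$ for a different algorithm, which we call Root-APT. Up to constants this rate is not new, since the complexity of Zhong et al. [2017] is no larger than ours. The contribution is a simple index to which the APT argument applies directly.

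*Table 1: Bounds on the expected loss, with $L=\log(K\log K)$.*

| Algorithm | Bound | Status |
|---|---|---|
| AugUCB | $2KT\exp\left(-\frac{T}{4096LH_{\sigma,2}}\right)$ | true for $4\le K\le50{,}000$; false for $K\ge150{,}000$ |
| AugUCB | $KT\exp\left(-\frac{T}{\max\{4096L,\,1.05K\}H_{\sigma,2}}\right)$ | true for all $K\ge4$ |
| Root-APT | $4KT\exp\left(-\frac{T-K}{54H_{\sigma,1}}\right)$ | true for all $K\ge4$; implies (1) |

Section 2 describes the two algorithms, Section 3 proves the three theorems, and Section 4 concludes.

## 2 The Algorithms

**Notation and assumptions:** Logarithms are natural unless a base is shown, $T\ge K\ge4$, and $L=\log(K\log K)$. The successive rewards of arm $i$ are i.i.d. variables $X_{i,1},X_{i,2},\dots$ in $[0,1]$, with mean $r_i$ and variance $\sigma_i^2$. After $n_i$ pulls, its empirical mean is $\hat r_i$ and its empirical variance is $\hat v_i=\frac1{n_i}\sum_{z\le n_i}(X_{i,z}-\hat r_i)^2$. Every distribution on $[0,1]$ has variance at most $1/4$, so
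$$\sigma_i\le\tfrac12\qquad\text{and}\qquad 0\le\hat v_i\le\tfrac14.$$

We assume $\tau\in[0,1]$, since otherwise neither algorithm can err. We also assume that every gap $\Delta_i=|r_i-\tau|$ is positive, since otherwise the complexities are infinite and the upper bounds are trivial. Ties may be broken by any rule, possibly a randomized one.

**The AugUCB Algorithm:** We restate the algorithm of Mukherjee et al. [2017] with $\rho=1/3$. Put $a=\log(\frac3{16}K\log K)$, so that $0<a<L$. The parameters of round $m$ are
$$\epsilon_m=2^{-m},\qquad \psi_m=\frac{T\epsilon_m}{128a^2},\qquad \ell_m=\left\lceil\frac{2\psi_m\log(T\epsilon_m)}{\epsilon_m}\right\rceil,$$
and the confidence width of arm $i$ in that round is
$$s_i=\sqrt{\frac{\rho\psi_m(\hat v_i+1)\log(T\epsilon_m)}{4n_i}}.$$

> **Algorithm 1: AugUCB**
>
> Set $B=\mathcal A$, $m=0$ and $N_0=K\ell_0$. Pull every arm once. For $t=K+1,\dots,T$:
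>
> 1. Pull an arm of $B$ minimizing $|\hat r_i-\tau|-2s_i$.
> 2. Delete from $B$ every arm with $|\hat r_i-\tau|>2s_i$.
> 3. If $t\ge N_m$ and $m\le\lfloor\frac12\log_2(T/e)\rfloor$, set $N_{m+1}=t+|B|\ell_{m+1}$ and increase $m$ by one.
>
> Output $\hat S_\tau=\{i:\hat r_i\ge\tau\}$.

The original description does not cover the case where $B$ becomes empty. We let the algorithm stop and give its output in that case, which never arises in our counterexample.

**The Root-APT Algorithm:** Write $x_+=\max\{x,0\}$, and define
$$D_i(n)=\sqrt{\sum_{z\le n}(X_{i,z}-\tau)_+}\;-\;\sqrt{\sum_{z\le n}(\tau-X_{i,z})_+}\,.$$
The first sum minus the second equals $\sum_{z\le n}(X_{i,z}-\tau)$. Hence $D_i(n_i)$ has the same sign as $\hat r_i-\tau$.

> **Algorithm 2: Root-APT**
>
> Pull every arm once. For $t=K+1,\dots,T$, pull an arm minimizing $|D_i(n_i)|$.
>
> Output $\hat S_\tau=\{i:\hat r_i\ge\tau\}$.

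## 3 Theoretical Results

We use the same problem complexities as Mukherjee et al. [2017]. Let
$$h_i=\frac{\sigma_i+\sqrt{\sigma_i^2+\frac{16}3\Delta_i}}{\Delta_i^2},$$
which is $\tilde\Delta_i^{-2}$ in their notation, and sort these numbers as $h_{(1)}\ge\dots\ge h_{(K)}$. Then
$$H_{\sigma,1}=\sum_i h_i,\qquad H_{\sigma,2}=\max_i\, i\,h_{(i)}.$$

Since $\sigma_i\le\frac12$ and $\Delta_i\le1$, we have $(\sigma_i+\frac43\Delta_i)^2\le\sigma_i^2+\frac{16}3\Delta_i$. Therefore
$$h_i\Delta_i^2\ge2\sigma_i+\tfrac43\Delta_i.\tag{2}$$
In particular $h_i\ge1$. Using also $\sum_{i\le K}1/i\le 1+\log K\le2L$, we get
$$H_{\sigma,2}\ge K,\qquad H_{\sigma,2}\ge\max_i h_i,\qquad H_{\sigma,1}\le2LH_{\sigma,2}.\tag{3}$$

The ranges of $K$ in our results come from the ratio $K/L$. This ratio increases for $K\ge5$, because its derivative has the sign of $L-1-1/\log K$. Evaluating it at $K=4$ and at the three endpoints below gives
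$$\begin{aligned}
K/L&<3{,}900&&\text{for }4\le K\le50{,}000,\\
K/L&>10{,}400&&\text{for }K\ge150{,}000,\\
K/L&>13{,}500&&\text{for }K\ge200{,}000.
\end{aligned}\tag{4}$$

### 3.1 An Upper Bound for AugUCB

Set
$$b=\frac{T\log T}{384a^2}\ge\frac{T\log T}{384L^2}.\tag{5}$$
Then $\ell_0=\lceil6b\rceil$, and throughout round $0$ we have $2s_i=\sqrt{b(1+\hat v_i)/n_i}$. Both of our theorems on AugUCB rest on the following deterministic fact.

**Lemma 1.** *An arm deleted in round $0$ has been pulled more than $b$ times. If arm $j$ is selected at a step $t>K$ of round $0$, then the counts just before that pull satisfy*
$$\frac1{\sqrt{n_i}}\le\frac1{\sqrt b}+\sqrt{\frac5{4n_j}}\qquad\text{for all }i\in\mathcal A.\tag{6}$$

*Proof.* When arm $i$ is deleted, $\sqrt{b/n_i}\le2s_i<|\hat r_i-\tau|\le1$. This gives the first claim, and also (6) for deleted arms. If $i$ is still active, the selection rule gives
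$$-2s_j\le|\hat r_j-\tau|-2s_j\le|\hat r_i-\tau|-2s_i\le1-2s_i.$$
Thus $\sqrt{b/n_i}\le2s_i\le1+2s_j\le1+\sqrt{5b/(4n_j)}$. Divide by $\sqrt b$. ∎

**Theorem 1.** *Let $K\ge4$ and $\Lambda=\max\{4096\log(K\log K),\,1.05K\}$. Then AugUCB with $\rho=1/3$ satisfies*
$$\mathbb E[\mathcal L(T)]\le KT\exp\left(-\frac T{\Lambda H_{\sigma,2}}\right).$$
*In particular, (1) holds for $4\le K\le50{,}000$.*

*Proof.* Put $w=T/\Lambda$. We first show that every arm is pulled at least $w/2$ times, and then apply Bernstein's inequality. We may assume $w\ge H_{\sigma,2}$, since otherwise the bound exceeds $1$. By (3), this gives $w\ge K$ and $T\ge4096LK$.

**Counting Pulls:** Since $T\ge K\log K$, we have $\log T\ge L$. So (5) yields
$$b\ge\frac T{384L}\ge\frac{32}3w.$$
If all arms are deleted in round $0$, each has more than $b>w/2$ pulls.

Otherwise, some arm $j$ has at least $\nu=\min\{T/K,\ell_0\}$ pulls by the end of round $0$. Now $T/K\ge\max\{1.05w,4096\}$ and $\ell_0\ge64w\ge256$. Hence, just before the last pull of $j$ in round $0$,
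$$n_j\ge\nu-1\ge0.99\nu\ge1.03w.$$
At that moment, (6) gives for every arm $i$
$$\sqrt{\frac w{n_i}}\le\sqrt{\frac3{32}}+\sqrt{\frac5{4.12}}<0.307+1.102<\sqrt2.$$
So in both cases every arm finishes with at least $w/2$ pulls.

**Bounding the Loss:** We use Bernstein's inequality in the following form [Boucheron et al., 2013, Chapter 2]. The average of $n$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$ deviates from its mean by at least $\delta$, in a given direction, with probability at most $\exp\big(-n\delta^2/(2\sigma^2+\frac23\delta)\big)$.

If arm $i$ is misclassified, then for some $n\in[w/2,T]$ the average of its first $n$ rewards deviates from $r_i$ by at least $\Delta_i$ in the direction of $\tau$. By (2), we have $2\sigma_i^2+\frac23\Delta_i\le\sigma_i+\frac23\Delta_i\le\frac12h_i\Delta_i^2$. A union bound and (3) now give
$$\mathbb E[\mathcal L(T)]\le\sum_{i\in\mathcal A}\ \sum_{w/2\le n\le T}e^{-2n/h_i}\le KT\,e^{-w/H_{\sigma,2}}.$$

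Finally, for $K\le50{,}000$, (4) gives $1.05K<4096L$, so $\Lambda=4096L$ and (1) follows. ∎

### 3.2 A Counterexample for Large $K$

Take $\tau=1/2$ and consider two instances, $I_+$ and $I_-$. In $I_\pm$, arm $1$ is Bernoulli with mean $\frac12\pm\frac1K$, and every other arm always returns $0$.

**Theorem 2.** *Run AugUCB with $\rho=1/3$.*

*(i) If $K\ge200{,}000$ and $T\ge K^4$, then on at least one of $I_+$ and $I_-$,*
$$\mathbb E[\mathcal L(T)]>2KT\exp\left(-\frac T{0.305\,K\,H_{\sigma,2}}\right),$$
*and consequently (1) fails.*

*(ii) If $K\ge150{,}000$, then for every sufficiently large $T$, (1) fails on at least one of $I_+$ and $I_-$.*

*Proof.* Arm $1$ alone determines the complexity, yet it receives only $O(T/K)$ pulls. We verify these two facts and then apply a standard two-point argument. Write $x=T/K^3$. We work under the hypotheses of (i) until the last step.

**Complexity:** The two instances have the same gaps and variances. In both, $h_i=4\sqrt{8/3}<7$ for $i\ge2$, and
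$$h_1\le K^2\left(\tfrac12+\sqrt{\tfrac14+\tfrac{16}{3K}}\right)\le K^2+6K.$$
Hence
$$H_{\sigma,2}\le\max\{K^2+6K,\,7K\}\le1.001K^2.\tag{7}$$

**Counting Pulls:** We have $\log T\ge4\log K\ge3L$. So (5) and (4) give
$$b\ge\frac T{128L}\ge\frac{100T}K.$$
Thus $N_0\ge6Kb>T$, and the whole run lies in round $0$.

Whenever an arm $j$ is selected at a step $t>K$, apply (6) to a least-pulled arm $i$. Since $n_i\le T/K$, we obtain
$$\sqrt{K/T}\le0.1\sqrt{K/T}+\sqrt{5/(4n_j)},$$
and so $n_j\le1.55\,T/K$. Consequently, whatever the rewards are, every arm receives at most $1.55\,T/K+1\le2k$ pulls, where $k=\lfloor0.8\,T/K\rfloor$. As $2k<b$, no arm is ever deleted.

**Bounding the Loss:** Condition on any randomness used to break ties. The output is then a function of $(X_{1,1},\dots,X_{1,2k})$, and it is the same function in both instances.

A binary sequence of length $2k$ with exactly $k$ ones has probability $(\frac14-K^{-2})^k$ in both instances. The output on this sequence is wrong in at least one of them, because $S_\tau=\{1\}$ in $I_+$ and $S_\tau=\emptyset$ in $I_-$. The larger of the two expected losses is therefore at least
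$$\frac12\binom{2k}k\left(\frac14-\frac1{K^2}\right)^k\overset{(a)}\ge\frac{(1-4/K^2)^k}{2(2k+1)}\overset{(b)}\ge\frac{e^{-4k/(K^2-4)}}{2KT}\overset{(c)}\ge e^{-3.22x}.\tag{8}$$
The three steps hold for the following reasons.

- For $(a)$, $\binom{2k}k$ is the largest of $2k+1$ numbers with sum $4^k$.
- For $(b)$, use $1-y\ge e^{-y/(1-y)}$ for $0\le y<1$, and $2k+1\le KT$.
- For $(c)$, we have $4k/(K^2-4)\le3.21x$. Also $x\ge K\ge200{,}000$, so $2KT\le2x^5\le e^{0.01x}$.

On the other hand, (7) gives
$$2KT\exp\left(-\frac T{0.305KH_{\sigma,2}}\right)\le e^{0.01x-3.27x}<e^{-3.22x}.$$
This proves the inequality in (i). It contradicts (1), because $4096L<0.305K$ by (4).

**Large Budgets:** For (ii), fix $K\ge150{,}000$ and let $T\to\infty$. Inequality (7) still holds. By (5), $bK/T\to\infty$, so the counting argument now limits each arm to $(\frac54+o(1))T/K$ pulls. We may therefore take $k=\lfloor0.63\,T/K\rfloor$.

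Steps $(a)$ and $(b)$ of (8) then give an expected loss of at least $e^{-2.53x}/(2KT)$. By (4) and (7), the right side of (1) is at most $2KTe^{-2.536x}$, which is smaller for large $T$. ∎

**Remark.** The counterexample also locates a gap in the original proof. That proof argues that, on a favourable event, each arm $i$ is eliminated by a certain round $m_i\ge1$. It does not check that this round is reached within the budget. In the runs above, round $0$ never ends and no arm is eliminated.

### 3.3 An Upper Bound for Root-APT

The reason for using square roots is that they fluctuate on a constant scale, whatever the variance is. For binomial variables, inequalities of this kind go back to Okamoto [1959]. We include a proof of the form we need.

**Lemma 2.** *Let $S$ be a sum of finitely many independent $[0,1]$-valued variables, and let $\mu=\mathbb ES$. Then for all $u>0$,*
$$\mathbb P\big(|\sqrt S-\sqrt\mu|\ge u\big)\le2e^{-u^2}.$$

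*Proof.* The case $\mu=0$ is trivial, so let $\mu>0$. For $\theta>0$ and $x\in[0,1]$, convexity gives $\theta^x\le1+(\theta-1)x$. By independence, $\mathbb E\,\theta^S\le e^{\mu(\theta-1)}$.

Given $y>0$, take $\theta=\sqrt{y/\mu}$. Since $-\log\theta\le1/\theta-1$,
$$\mathbb E\,\theta^{S-y}\le e^{\mu(\theta-1)+y(1/\theta-1)}=e^{-(\sqrt y-\sqrt\mu)^2}.$$
By Markov's inequality, this bounds $\mathbb P(S\ge y)$ when $y>\mu$, and $\mathbb P(S\le y)$ when $y<\mu$. The latter bound extends to $y=0$ by letting $y\downarrow0$. Now take $\sqrt y=\sqrt\mu\pm u$, noting that the lower deviation is impossible if $u>\sqrt\mu$. ∎

**Theorem 3.** *Root-APT satisfies*
$$\mathbb E[\mathcal L(T)]\le4KT\exp\left(-\frac{T-K}{54H_{\sigma,1}}\right).$$
*In particular, it satisfies (1) for every $K\ge4$.*

*Proof.* We show that $D_i(n)$ stays close to a fixed multiple of $\sqrt n$, and then apply the comparison argument of Locatelli et al. [2016]. The bound is trivial for $T=K$, so assume $T>K$.

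Let $p_i=\mathbb E(X_{i,1}-\tau)_+$, $q_i=\mathbb E(\tau-X_{i,1})_+$ and $d_i=\sqrt{p_i}-\sqrt{q_i}$. Then $p_i-q_i=r_i-\tau$, so $d_i$ has the sign of $r_i-\tau$. Also $p_i+q_i=\mathbb E|X_{i,1}-\tau|\le\sigma_i+\Delta_i$. By (2),
$$\frac1{d_i^2}=\frac{(\sqrt{p_i}+\sqrt{q_i})^2}{\Delta_i^2}\le\frac{2(\sigma_i+\Delta_i)}{\Delta_i^2}\le\frac32h_i.\tag{9}$$

**Favourable Event:** Define $u>0$ by $\sum_i9u^2/d_i^2=T-K$, and let
$$\xi=\big\{\,|D_i(n)-d_i\sqrt n|<u\ \text{ for all }i\in\mathcal A\text{ and }1\le n\le T\,\big\}.$$
Apply Lemma 2, with deviation $u/2$, to each of the two sums in $D_i(n)$. A union bound and (9) give
$$\mathbb P(\xi^c)\le4KTe^{-u^2/4}\le4KT\exp\left(-\frac{T-K}{54H_{\sigma,1}}\right).$$

**Counting Pulls:** Suppose that $\xi$ holds. There are $T-K$ pulls after initialization, so by the definition of $u$ some arm $j$ receives at least $9u^2/d_j^2$ of them. Counting its initial pull, we have $|d_j|\sqrt{n_j}\ge3u$ just before its last pull, and hence $|D_j(n_j)|>2u$.

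Arm $j$ has the smallest index at that moment. So every arm $i$ has $|D_i(n_i)|>2u$, and therefore $|d_i|\sqrt{n_i}>u$. This last inequality remains true at time $T$, since counts never decrease. On $\xi$, it forces the final value of $D_i(n_i)$ to have the sign of $d_i$. Every arm is thus classified correctly, and $\mathbb E[\mathcal L(T)]\le\mathbb P(\xi^c)$.

To deduce (1), put $y=T/(4096LH_{\sigma,2})$. If $y\le1$, the right side of (1) exceeds $1$. If $y>1$, then (3) gives $T\ge2K$ and
$$\frac{T-K}{54H_{\sigma,1}}\ge\frac T{216LH_{\sigma,2}}\ge2y.$$
The expected loss is then at most $4KTe^{-2y}\le2KTe^{-y}$. ∎

## 4 Conclusion

One deterministic comparison of pull counts explains both why the published bound for AugUCB holds for up to $50{,}000$ arms and why it fails from $150{,}000$ arms onwards. With a large budget, the algorithm spreads its pulls almost uniformly. This costs a factor of order $K$ in the exponent, which the factor $4096\log(K\log K)$ can absorb only while $K$ is moderate. Root-APT avoids this cost and meets the published bound for every $K\ge4$. Our results concern the guarantee only, and do not contradict the simulations of Mukherjee et al. [2017], which use $K=100$. The smallest $K$ for which (1) fails remains to be determined.

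## References

[Audibert et al., 2010] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. In *COLT*, 2010.

[Boucheron et al., 2013] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[Gabillon et al., 2011] V. Gabillon, M. Ghavamzadeh, A. Lazaric and S. Bubeck. Multi-bandit best arm identification. In *NIPS*, 2011.

[Locatelli et al., 2016] A. Locatelli, M. Gutzeit and A. Carpentier. An optimal algorithm for the thresholding bandit problem. In *ICML*, 2016. arXiv:1605.08671.

[Mukherjee et al., 2017] S. Mukherjee, N. K. Purushothama, N. Sudarsanam and B. Ravindran. Thresholding bandits with augmented UCB. In *IJCAI*, pages 2515–2521, 2017. arXiv:1704.02281.

[Okamoto, 1959] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.

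[Ouhamma et al., 2021] R. Ouhamma, R. Degenne, P. Gaillard and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. In *NeurIPS*, 2021. arXiv:2110.09133.

[Zhong et al., 2017] J. Zhong, Y. Huang and J. Liu. Asynchronous parallel empirical variance guided algorithms for the thresholding bandit problem. arXiv:1704.04567, 2017.
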